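\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\KL}{\mathcal{D}_{KL}}
\newcommand{\bd}{\bar d}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\nm}[1]{\|#1\|_*}

\title{Tangent Absolute Policy Optimization: Improving the Lower Probability Bound of Performance with an Optimal, Horizon-Free Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
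Trust region methods can be aimed at a high-confidence lower bound on the return, formed from its mean and variance. Absolute Policy Optimization (APO) maximizes a surrogate for such a bound, and its main theorem asserts that the bound never decreases. We show that this update can decrease the bound in a three-state problem, and that at long horizons it can be unable to move. We then replace the theorem by one that is optimal up to absolute constants. Our surrogate is exact to first order. Its penalty involves only second moments of the current return and the accumulated Hellinger distance between the two policies. It contains no horizon factor and allows unbounded rewards. The update improves the bound monotonically in any policy class, at any prescribed confidence level, and reaches approximately stationary points of smooth classes at an explicit rate. Matching lower bounds show that every term of the penalty is needed and that the radius of the trust region cannot be increased. We also determine the worst-case error of the first-order model in terms of the maximal KL divergence, for steps of every size.
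\end{abstract}

\section{Introduction}

A policy with a high expected return may still perform badly in a sizable fraction of its episodes. The guarantees of trust region methods \citep{kakade,trpo,cpo} concern the expectation and do not exclude this. \citet{apo} therefore proposed to improve $\cB_k=\cJ-k\cV$, where $\cJ$ and $\cV$ are the mean and variance of the discounted return. By Cantelli's inequality, $\cB_k$ is a lower probability bound of performance. Their Theorem~1 states that maximizing a certain surrogate, the update of Absolute Policy Optimization (APO), never decreases $\cB_k$.

Existing guarantees for such objectives are of three kinds. (i) \textbf{Direct variance bounds} \citep{trc,apo,ascpo} charge a penalty that is of first order in the policy change. The gain is of the same order, so arbitrarily small ascent steps can be rejected. (ii) \textbf{Augmented-cost bounds} \citep{canary} write the second moment as an expected return and apply a risk-neutral bound. They are exact to first order, but they need bounded rewards and multiply a worst-case advantage by the square of the horizon. (iii) \textbf{Augmented-policy methods} \citep{oce,xiayu} let the policy observe the accumulated reward, and so leave the given class of stationary policies. Appendix~\ref{sec:related} has more detail.

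We ask for \textbf{the smallest penalty that makes the first-order model of $\cB_k$ a true lower bound}, and we determine it up to an absolute constant. The resulting update is called \textbf{T}angent \textbf{A}bsolute \textbf{P}olicy \textbf{O}ptimization (TAPO). Our contributions are as follows.
\begin{itemize}
\item We prove monotonic improvement with a second-order, horizon-free penalty, assuming only second moments. The guarantee extends to a fixed confidence level and gives strict progress at an explicit rate (Theorem~\ref{theo:main}).
\item We prove that the penalty has the optimal order in all its parameters simultaneously, and that the trust region has the largest possible radius (Theorem~\ref{theo:opt}). We also find the optimal order in the maximal KL divergence, with no restriction on the step (Theorem~\ref{theo:kl}).
\item We show that Theorem~1 of \citet{apo} is false as stated, and give a simple condition under which its update never moves (Proposition~\ref{prop:apo}).
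\end{itemize}

\section{Problem Formulation}

\subsection{Notations}

We work with a Markov decision process (MDP) with standard Borel state and action spaces, transition kernel $P$, initial distribution $\mu$, discount factor $\gamma\in[0,1)$ and horizon $H\doteq1/(1-\gamma)$. The reward $r(s,a,s')$ may be unbounded. We assume only that $\sup_{s,a}\E[r^2\mid s,a]<\infty$, and the value of this supremum enters none of our bounds.

The return is $R\doteq\sum_{t\ge0}\gamma^tr_t$ with $r_t=r(s_t,a_t,s_{t+1})$. Under a stationary policy $\pi$ and $s_0\sim\mu$, it has mean $\cJ(\pi)$ and variance $\cV(\pi)$. Throughout, $\pi$ is the current policy and $\pi'$ is a candidate. The value and advantage functions of $\pi$ are $V$ and $A$. We also set
\begin{equation}
Y(s,a)\doteq\E_\pi\big[(R-V(s))^2\mid s_0=s,\,a_0=a\big],\qquad
\sigma^2\doteq\max\Big\{\cV(\pi),\ \sup_{s,a}Y(s,a)\Big\}.
\end{equation}
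We call $\sigma$ the \emph{scale} of $\pi$. For rewards in $[0,1]$ it is at most $H$. If the temporal-difference errors have conditional second moments $O(1)$ and $V(s_0)$ has variance $O(1)$, it is $O(\sqrt H)$.

Let $h(s)^2\doteq\int\big(\sqrt{\pi'(a|s)}-\sqrt{\pi(a|s)}\big)^2$ be the squared Hellinger distance at $s$, computed with any dominating measure. We measure a step by the value function of the cost $h^2$ under the current policy:
\begin{equation}
D(s)\doteq\E_\pi\Big[\sum_{t\ge0}\gamma^th(s_t)^2\;\Big|\;s_0=s\Big],\qquad
d^2\doteq\sup_sD(s),\qquad \bd^{\,2}\doteq\E_{s\sim\mu}D(s).
\end{equation}
The maximal and average KL divergences are
\[
\kappa\doteq\sup_s\KL(\pi'\|\pi)[s],\qquad
\bar\kappa\doteq(1-\gamma)\,\E_\pi\sum_{t\ge0}\gamma^t\KL(\pi'\|\pi)[s_t].
\]
Since $h^2\le\KL$, we have $d^2\le H\kappa$ and $\bd^{\,2}\le H\bar\kappa$. Clearly $\bd\le d$.

\subsection{Lower Probability Bound of Performance}

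\begin{defi}[\citealp{apo}]
A number $\cB$ is a lower probability bound of performance with confidence $p$ if $\Pr_\pi(R\ge\cB)\ge p$.
\end{defi}

Cantelli's inequality, $\Pr(R<\cJ-u)\le\cV/(\cV+u^2)$ for $u>0$, gives two such bounds. For $k\ge0$ and $p\in(0,1)$, they are
\begin{equation}
\cB_k(\pi)\doteq\cJ(\pi)-k\cV(\pi),\qquad
\cC_p(\pi)\doteq\cJ(\pi)-\sqrt{\tfrac{p}{1-p}\,\cV(\pi)}.
\end{equation}
The first is the objective of APO. Its certified confidence, $1-1/(1+k^2\cV(\pi))$, deteriorates as the variance shrinks. The second has confidence $p$ for every policy. We treat both.

\subsection{Problem}

Given a class $\Pi_\theta$ of stationary policies and $\pi_j\in\Pi_\theta$, we want $\pi_{j+1}\in\Pi_\theta$ with a larger lower probability bound. The update may use only expectations under $\pi_j$.

\section{Tangent Absolute Policy Optimization}

TAPO maximizes a linear model minus a penalty:
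\begin{equation}\label{eq:update}
\pi_{j+1}\in\operatorname*{argmax}_{\pi'\in\Pi_\theta}\ \big\{L_k(\pi_j,\pi')-\cP_k(\pi_j,\pi')\big\}.
\end{equation}
We usually omit the arguments $(\pi,\pi')$. To define the two terms, let
\begin{gather*}
\bar A(s)\doteq\E_{a\sim\pi'}A(s,a),\qquad
\bar Y(s)\doteq\E_{a\sim\pi'}Y(s,a)-\E_{a\sim\pi}Y(s,a),\\
M_t\doteq\sum_{i<t}\gamma^ir_i+\gamma^tV(s_t)-\cJ(\pi).
\end{gather*}
The linear model is $L_k\doteq L^{\cJ}-kL^{\cV}$, where
\begin{equation}\label{eq:L}
L^{\cJ}\doteq\E_\pi\sum_{t\ge0}\gamma^t\bar A(s_t),\qquad
L^{\cV}\doteq\E_\pi\sum_{t\ge0}\big[2\gamma^tM_t\bar A(s_t)+\gamma^{2t}\bar Y(s_t)\big].
\end{equation}
The penalty is $+\infty$ for $d\ge1$. For $d<1$ it is
\begin{equation}\label{eq:pen}
\cP_k\doteq16\,\Gamma\sigma\bd^{\,2}+k\sigma^2\big(384\,\Gamma^2\bd^{\,2}+192\,\Gamma d\bd\big),
\qquad \Gamma\doteq1+\frac{13d}{(1-d)^2}.
\end{equation}

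\begin{rmk}
$M_t$ records how far the episode is running ahead of the mean. Raising the reward increases the variance in episodes that are ahead and decreases it in episodes that are behind. The term $2\gamma^tM_t\bar A(s_t)$ accounts for this effect, which the APO surrogate does not control.
\end{rmk}

\subsection{Theoretical Guarantees for TAPO}

Call a class $\{\pi_\theta:\theta\in\mathbb R^n\}$ of densities \emph{$\ell$-smooth} if, for all $\theta$ and $v$ and at every state, the Hellinger distance between $\pi_\theta$ and $\pi_{\theta+v}$ is at most $\ell|v|$ and
$\int|\pi_{\theta+v}-\pi_\theta-v^\top\nabla_\theta\pi_\theta|\le\ell^2|v|^2$.
Softmax policies and Gaussian policies with fixed covariance qualify when their logits or means have uniformly bounded first and second derivatives in $\theta$.

\begin{theo}[Monotonic Improvement]\label{theo:main}
For all $k\ge0$ and all policies $\pi,\pi'$,
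\begin{equation}\label{eq:main}
\big|\cB_k(\pi')-\cB_k(\pi)-L_k\big|\le\cP_k.
\end{equation}
The update \eqref{eq:update} has the following properties.
\begin{enumerate}
\item[(i)] In every policy class, $\cB_k(\pi_{j+1})\ge\cB_k(\pi_j)$.
\item[(ii)] If $\cV(\pi_j)>0$ and the step uses $k=\frac12\sqrt{p/((1-p)\cV(\pi_j))}$, then
\[\cC_p(\pi_{j+1})-\cC_p(\pi_j)\ge\cB_k(\pi_{j+1})-\cB_k(\pi_j)\ge0.\]
\item[(iii)] If the class is $\ell$-smooth and the iterates have scale at most $\sigma>0$, then
\[
\cB_k(\pi_{j+1})-\cB_k(\pi_j)\ge\frac{|\nabla_\theta\cB_k(\pi_j)|^2}{8000\,\ell^2H(\sigma+k\sigma^2)}.
\]
Hence, for fixed $k$,
\[
\min_{j<N}|\nabla_\theta\cB_k(\pi_j)|^2\le\frac{8000\,\ell^2H(\sigma+k\sigma^2)}{N}\Big(\sup_{\Pi_\theta}\cB_k-\cB_k(\pi_0)\Big).
\]
\end{enumerate}
\end{theo}

Define the \emph{shortfall} of a step as $\cB_k(\pi)+L_k-\cB_k(\pi')$. A penalty turns the linear model into a lower bound exactly when it dominates the shortfall. Let $\cP_k^*(\sigma,d,\bd)$ be the supremum of the shortfall over all MDPs and pairs of policies whose three parameters are at most $\sigma$, $d$ and $\bd$.

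\begin{theo}[Optimality of the Penalty and of the Trust Region]\label{theo:opt}
Let $k\ge0$, $\sigma>0$ and $0<\bd\le d<1$, and put
\[
\Psi\doteq\frac{\sigma\bd^{\,2}}{(1-d)^2}+k\sigma^2\left(\frac{\bd^{\,2}}{(1-d)^4}+\frac{d\bd}{(1-d)^2}\right).
\]
Then $\frac12\Psi\le\cP_k^*(\sigma,d,\bd)\le\cP_k\le C\Psi$ for an absolute constant $C$. Moreover, $\cP_k^*(\sigma,1,\bd)=\infty$ for every $\bd>0$.
\end{theo}

\begin{rmk}
For small steps, the mean costs the on-policy divergence $\bd^{\,2}$. The variance costs $d\bd$, the geometric mean of the on-policy and worst-start divergences. Theorem~\ref{theo:opt} shows that this difference is unavoidable.
\end{rmk}

\begin{theo}[Optimal Bound in KL Divergence, for Every Step Size]\label{theo:kl}
There is an absolute constant $C$ such that, whenever $H\kappa\le x$,
\[
\big|\cB_k(\pi')-\cB_k(\pi)-L_k\big|\le C\big[\sigma x+k\sigma^2(x+x^2)\big].
\]
Conversely, let $\sigma,x>0$ and $k\ge0$. For every $\gamma$ close enough to $1$, there is a three-state instance with scale at most $\sigma$, with $H\kappa\le x$, and with shortfall at least $10^{-3}[\sigma x+k\sigma^2(x+x^2)]$.
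\end{theo}

Theorem~\ref{theo:main} is proved in Appendix~\ref{sec:proof}, and Theorems~\ref{theo:opt} and~\ref{theo:kl} in Appendix~\ref{sec:additional}. The main tool is Lemma~\ref{lem:change}: changing the policy multiplies the worst-start value of any nonnegative cost by at most $(1-d)^{-2}$. This factor takes the place of the horizon in the usual argument. We combine it with variance estimates along the trajectory to bound the errors in the mean (Proposition~\ref{prop:mean}) and in the variance (Proposition~\ref{prop:var}).

\section{Practical Implementation}

\paragraph{On-Policy Form}
If $\pi'$ has a density with respect to $\pi$ at each state, then
\[
L_k=\E_\pi\sum_{t\ge0}\Big(\frac{\pi'(a_t|s_t)}{\pi(a_t|s_t)}-1\Big)
\Big[\gamma^t(1-2kM_t)A(s_t,a_t)-k\gamma^{2t}Y(s_t,a_t)\Big].
\]
This is the usual importance-weighted objective with a modified advantage. It needs a value critic and a variance critic. The quantity $M_t$ is computed from the rollout and is never an input to the policy.

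\paragraph{Inexact Maximization}
The penalty is nondecreasing in $\sigma$, $d$ and $\bd$. Thus \eqref{eq:main} remains true with upper bounds in their place, such as $\sqrt{H\kappa}$ for $d$ and $\sqrt{H\bar\kappa}$ for $\bd$. Parts (i) and (ii) of Theorem~\ref{theo:main} hold for any candidate with $L_k\ge\cP_k$. Part (iii) holds for any candidate that scores at least as well as the single gradient step in its proof. The maximum in \eqref{eq:update} therefore need not be found, or even attained.

\section{Comparison}

We address two questions.\\
\textbf{Q1:} What does the APO update guarantee?\\
\textbf{Q2:} How does our penalty compare with other bounds on the variance?

\subsection{Comparison to APO}

By the APO update we mean the penalized maximization to which Theorem~1 of \citet{apo} refers. Appendix~\ref{sec:apo} recalls it and proves the following.

\begin{prop}\label{prop:apo}
(a) There is an MDP with three states, two actions, rewards in $[-1,1]$ and $\gamma=1/4$ in which, for $k=1$, every APO update of the uniform policy over all stationary policies strictly decreases $\cB_k$.

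(b) Suppose the initial state is deterministic. Let $\epsilon=\sup|A|$, and let $\omega(s)$ be the variance of the temporal-difference error at $s$ under $\pi$. If $k\gamma^2\|\omega\|_\infty>(1-\gamma)(1+\gamma)^2\epsilon$, then $\pi$ is the only maximizer of the APO surrogate.
\end{prop}

For the values $\gamma=0.99$ and $k=7$ used by \citet{apo}, the condition in (b) holds whenever $\epsilon<173\|\omega\|_\infty$, whatever the gradient of $\cB_k$. In contrast, TAPO makes strict progress in a smooth class whenever that gradient is nonzero. This answers \textbf{Q1}. The implementation of \citet{apo} modifies the surrogate, and Proposition~\ref{prop:apo} does not bear on their experiments.

\subsection{Comparison to Other Variance Bounds}

Take rewards in $[0,1]$ and $\kappa\le1/(4H)$. The second-moment bound of \citet[Theorem~1]{trc} has a penalty of first order in the total variation distance. The second-moment error of \citet{canary} is of order $H^2\sqrt{\bar\kappa}$ times the largest expected advantage of the squared return. Pinsker's inequality turns this into $O(H^4\sqrt{\kappa\bar\kappa})$.

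Our error for the variance is $O(H\sigma^2\sqrt{\kappa\bar\kappa})$. This saves a factor $H$ even in the worst case $\sigma\asymp H$. It also shrinks as the return of the current policy becomes more predictable, and it stays finite for unbounded rewards. By Theorem~\ref{theo:kl}, the coefficient $H\sigma^2$ cannot be lowered in order. This answers \textbf{Q2}.

\section{Conclusion and Future Work}

We determined, up to absolute constants, the penalty needed for monotonic improvement of a mean--variance lower probability bound through its first-order model. It is governed by second moments of the current return and by the accumulated Hellinger distance, and it is finite exactly for $d<1$.

The results assume exact expectations. The constants are large and have not been optimized, and we report no experiments. Theorem~\ref{theo:main}(iii) gives stationarity and not global optimality. Sharp constants and a finite-sample version of the test $L_k\ge\cP_k$ remain open.

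\appendix

\section{Related Works}\label{sec:related}

\paragraph{Trust Region Methods}
Improving a policy by maximizing a lower bound that touches the objective goes back to \citet{kakade}, \citet{trpo} and \citet{cpo}. Recent versions \citep{qi,brrl} concern the expected return. \citet{bisi} treat the variance of the per-step reward, which is a different quantity from the variance of the return.

\paragraph{Variance of the Return}
The objective $\cB_k$ and the question of its monotonic improvement are taken from \citet{apo}. \citet{ascpo} carry that approach over to safety constraints. \citet{trc} bound the second moment of a cost within a trust region. The closest work to ours is \citet{canary}, who use Cantelli's inequality at a fixed confidence level, with first-order surrogates for both moments.

The Bellman equation for the variance is due to \citet{sobel}. Our $L^{\cV}$ is a form of the known variance gradient \citep{tamar,pg}, and what is new is the bound on its remainder. \citet{sangadi} prove convergence to stationary points for a sample-based mean--variance actor-critic.

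\paragraph{Policies with Memory}
\citet{mt} show that memory can help in mean--variance problems and prove hardness results. For policies that track the accumulated reward, \citet{xiayu} give an iteration that converges to a local optimum. \citet{oce} prove improvement of a risk lower bound and global convergence when returns are discrete. These results use a richer policy class and are not implied by ours.

\paragraph{Proof Techniques}
Summing one-step variances to save horizon factors is standard in sample complexity analysis \citep{azar}. \citet{minimalist} combine it with a Hellinger inequality of the type of Lemma~\ref{lem:step}. The last inequality of Lemma~\ref{lem:prod} is a martingale Carleson embedding, proved by the classical argument \citep[see][]{garsia}. Lemma~\ref{lem:change} is in the spirit of the lemma of \citet{khas} and of the stability of BMO martingales under a change of measure \citep{kazamaki,cm}. We have not seen it in the present form, which needs no absolute continuity and measures the change under the old policy alone.

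\section{Lower Probability Bound}\label{sec:proof}

\subsection{Preliminaries}

Write $\E_s$ and $\E'_s$ for the expectation over one transition $(a,s')$ from $s$ under $\pi$ and $\pi'$. Set $Kf(s)=\E_sf(s')$ and $K'f(s)=\E'_sf(s')$, and
\[
G_\beta=\sum_{t\ge0}\beta^tK^t,\qquad G'_\beta=\sum_{t\ge0}\beta^t(K')^t,\qquad G=G_\gamma,\qquad G'=G'_\gamma .
\]
We write $\mu f=\E_{s\sim\mu}f(s)$. By the moment assumption, all functions of the state below are bounded.

Let $\zeta$ be independent of the trajectory, with $\Pr(\zeta>t)=\gamma^t$, and let $S_f=\sum_{t<\zeta}|f(s_t)|$. We use three seminorms:
\[
\nm f=\sup_sG|f|(s),\qquad \av f=\mu G|f|=\E_\pi S_f,\qquad [f]=(\E_\pi S_f^2)^{1/2}.
\]
Thus $d^2=\nm{h^2}$, $\bd^{\,2}=\av{h^2}$ and $\av f\le\min\{\nm f,[f]\}$. Expanding the sums gives
\begin{gather}
[f]^2=\mu G\big(2|f|\,G|f|-f^2\big),\label{eq:square}\\
\big\langle f\cdot\gamma KG|g|\big\rangle=\E_\pi\sum_{i<t<\zeta}|f(s_i)||g(s_t)|\le[f][g].\label{eq:cross}
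\end{gather}

Let $\delta=r(s,a,s')+\gamma V(s')-V(s)$ be the temporal-difference error, and let $\delta_t$ be its value at time $t$. Then
\[
M_t=M_0+\sum_{i<t}\gamma^i\delta_i=\E_\pi[R-\cJ(\pi)\mid s_0,a_0,\dots,s_t].
\]
Also, $\sum_t\gamma^t|f(s_t)|$ is the conditional expectation of $S_f$ given the trajectory. The Cauchy--Schwarz and Jensen inequalities therefore give
\begin{equation}\label{eq:cov}
\Big|\E_\pi\sum_t\gamma^tM_tf(s_t)\Big|=\Big|\E_\pi\Big[(R-\cJ(\pi))\sum_t\gamma^tf(s_t)\Big]\Big|\le\sigma[f].
\end{equation}

Finally, put $q(s,a)=\E[\delta^2\mid s,a]$ and $\omega(s)=\E_s\delta^2$. Let $X(s)=\E_{a\sim\pi}Y(s,a)$, the variance of the return from $s$. Conditioning on the first transition gives
\begin{equation}\label{eq:sobel}
Y(s,a)=q(s,a)+\gamma^2\E[X(s')\mid s,a],\qquad X=\omega+\gamma^2KX.
\end{equation}
In particular, $A^2\le q\le Y\le\sigma^2$ and $0\le X\le\sigma^2$.

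\begin{lem}\label{lem:step}
Fix a state. For every bounded function $\varphi$ of the action and every constant $c$,
\[
|\E_{a\sim\pi'}\varphi-\E_{a\sim\pi}\varphi|\le h\Big(2\sqrt{\E_{a\sim\pi}(\varphi-c)^2}+h\|\varphi-c\|_\infty\Big).
\]
\end{lem}
\begin{proof}
Integrate $\varphi-c$ against $\pi'-\pi=2\sqrt\pi(\sqrt{\pi'}-\sqrt\pi)+(\sqrt{\pi'}-\sqrt\pi)^2$, and apply Cauchy--Schwarz to the first term.
\end{proof}

\begin{lem}\label{lem:prod}
For bounded $f,g\ge0$,
\[
\nm{fg}\le\nm{f^2}^{1/2}\nm{g^2}^{1/2},\qquad
\av{fg}\le\av{f^2}^{1/2}\av{g^2}^{1/2},\qquad
[fg]\le2\av{f^2}^{1/2}\nm{g^2}^{1/2}.
\]
\end{lem}
\begin{proof}
The first two are Cauchy--Schwarz. For the third, send the chain to a cemetery state at time $\zeta$, where $f=g=0$, and let $\mathcal F_t$ be the filtration of this killed chain. Write $f_t,g_t$ for the values at time $t$. Set $S=\sum_tf_tg_t$, which is in $L^2$, and $N_t=\E[S\mid\mathcal F_t]$. Then
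\[
\E S^2=\E\sum_tf_tg_tN_t\le\av{f^2}^{1/2}\Big(\E\sum_tg_t^2N_t^2\Big)^{1/2}.
\]
Let $Q_t=\max_{i\le t}N_i^2$ and $Q_{-1}=0$. Exchanging sums and using Doob's inequality,
\[
\E\sum_tg_t^2Q_t=\E\sum_i(Q_i-Q_{i-1})\,\E\Big[\sum_{t\ge i}g_t^2\,\Big|\,\mathcal F_i\Big]
\le\nm{g^2}\,\E\sup_tN_t^2\le4\nm{g^2}\,\E S^2.
\]
Since $N_t^2\le Q_t$, the two displays give the claim.
\end{proof}

\begin{lem}\label{lem:adv}
We have $\nm\omega\le2\sigma^2$. For every value of $d$,
\begin{align*}
\nm{\bar A}&\le(3+d)\sigma d,& [\bar A]&\le2(3+d)\sigma\bd,\\
\nm{\bar Y}&\le(4+d)\sigma^2d,& [\bar Y]&\le2(4+d)\sigma^2\bd.
\end{align*}
The bounds on $\bar A$ also hold for $\hat A\doteq h(2\sqrt\omega+\sigma h)$. Moreover,
\begin{equation}\label{eq:Lsize}
|L^{\cJ}|\le(3+d)\sigma d,\qquad |L^{\cV}|\le(16+5d)\sigma^2d.
\end{equation}
\end{lem}
\begin{proof}
By \eqref{eq:sobel}, $\omega=(I-\gamma K)X+\gamma(1-\gamma)KX$, so $G\omega\le(1+\gamma)\sigma^2$. Lemma~\ref{lem:step} with $c=0$ gives $|\bar A|\le\hat A$. Apply Lemma~\ref{lem:prod} to each term of $\hat A$ and use $2\sqrt2\le3$.

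Next write $Y=q+z$ as in \eqref{eq:sobel}. Then $Y^2=z^2+q(Y+z)\le z^2+2\sigma^2q$, and $\E_{a\sim\pi}z^2\le\gamma K(X^2)$ by Jensen's inequality. Hence $u\doteq\E_{a\sim\pi}(Y-X)^2$ satisfies
\[
u\le\gamma K(X^2)-X^2+2\sigma^2\omega .
\]
Applying $G$ gives $\nm u\le4\sigma^4$. Lemma~\ref{lem:step} with $c=X(s)$ gives $|\bar Y|\le h(2\sqrt u+\sigma^2h)$, and Lemma~\ref{lem:prod} gives the bounds on $\bar Y$. Finally, $|L^{\cJ}|\le\av{\bar A}$, and $|L^{\cV}|\le2\sigma[\bar A]+\av{\bar Y}$ by \eqref{eq:cov}.
\end{proof}

\subsection{Change of Policy}

For the rest of Appendix~\ref{sec:proof} assume $d<1$, and put $\Lambda=(1-d)^{-2}$ and $\lambda=\Lambda d$. Then
\begin{equation}\label{eq:consts}
\Gamma=1+13\lambda=(1+11d+d^2)\Lambda,\qquad \Lambda\le\Gamma\le13\Lambda,\qquad \Lambda\le1+2\lambda.
\end{equation}

\begin{lem}\label{lem:change}
For every bounded $f\ge0$, we have $\sup_sG'f(s)\le\Lambda\sup_sGf(s)$.
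\end{lem}
\begin{proof}
Let $U=G'f$ and $m=\sup U$. We may assume $m>0$. We may also assume $d>0$, since otherwise $\pi'=\pi$. Put $w=1-dU/m$, which takes values in $[1-d,1]$ and has infimum $1-d$. Because $U=f+\gamma K'U$,
\[
w_+\doteq\gamma K'w+1-\gamma=w+\frac dm\,f\ge w.
\]
For every $y>0$ we have $\pi/y+\pi'y\ge2\sqrt{\pi\pi'}$, and $2\int\sqrt{\pi\pi'}=2-h^2$. Take $y=w(s')/w_+(s)$ and integrate over $a$ and $s'\sim P(\cdot|s,a)$. This gives
\[
w_+K(1/w)+\frac{K'w}{w_+}\ge2-h^2.
\]
Multiply by $\gamma$ and add $(1-\gamma)(w_++1/w_+)\ge2(1-\gamma)$. The terms with $w_+$ in the denominator sum to $1$, so
\[
\gamma K(1/w)+1-\gamma\ \ge\ \frac{1-h^2}{w_+}\ \ge\ \frac1w-\frac{\Lambda d}{m}\,f-\frac{h^2}{1-d}.
\]
The last step uses $w_+\ge w\ge1-d$. Thus $\phi=1/w-1$ satisfies
\[
(I-\gamma K)\phi\le\frac{\Lambda d}{m}\,f+\frac{h^2}{1-d}.
\]
Apply $G$ and take suprema. Since $\sup\phi=d/(1-d)$,
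\[
\frac d{1-d}\le\frac{\Lambda d}{m}\nm f+\frac{d^2}{1-d}.
\]
This rearranges to $m\le\Lambda\nm f$.
\end{proof}

\begin{lem}\label{lem:pert}
Let $\beta\in\{\gamma,\gamma^2\}$, let $f$ be bounded, and let $m\ge\Lambda\nm f$. Define
\[
U=G'_\beta f,\qquad \rho=\beta(K'-K)U,\qquad e=\beta^2\big(K(U^2)-(KU)^2\big),\qquad \hat\rho=h(2\sqrt e+2mh).
\]
Then $U=G_\beta(f+\rho)$, $|U|\le m$ and $|\rho|\le\hat\rho$. Moreover,
\[
\nm e\le25m^2,\qquad \av e\le[f+\rho]^2,\qquad [\rho]\le24m\bd,\qquad \av{\hat\rho}\le2\bd\,[f]+50m\bd^{\,2}.
\]
\end{lem}
\begin{proof}
Put $g=f+\rho$. We have $U=f+\beta K'U=g+\beta KU$, so $U=G_\beta g$. Lemma~\ref{lem:change} gives $|U|\le G'|f|\le m$. Lemma~\ref{lem:step} with $\varphi(a)=\beta\E[U(s')\mid s,a]$ and $c=\beta KU(s)$ gives $|\rho|\le\hat\rho$.

Since $\beta KU=U-g$ and $\beta^2\le\gamma$, we have $e\le\gamma K(U^2)-U^2+2Ug-g^2$. Applying $G$ and dropping $-U^2$,
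\begin{equation}\label{eq:energy}
Ge\le G\big(2|U||g|-g^2\big).
\end{equation}
Inserting $|U|\le G|g|$ and using \eqref{eq:square} gives $\av e\le[g]^2$.

Now insert $|U|\le m$ into \eqref{eq:energy}, and write $y=\nm e^{1/2}$. By Lemma~\ref{lem:prod},
\[
y^2\le2m\big(\nm f+\nm{\hat\rho}\big)\le2m\big((1-d)^2m+2dy+2md^2\big)\le4my+4m^2,
\]
because $(1-d)^2+2d^2\le2$ on $[0,1]$. Hence $y\le(2+2\sqrt2)m\le5m$. Lemma~\ref{lem:prod} then gives $[\rho]\le2\bd(2y+2md)\le24m\bd$, and
\[
\av{\hat\rho}\le2\bd\,\av e^{1/2}+2m\bd^{\,2}\le2\bd\big([f]+24m\bd\big)+2m\bd^{\,2}.\qedhere
\]
\end{proof}

\subsection{Expectation Bound}

\begin{prop}[Bound of Expectation]\label{prop:mean}
If $d<1$, then $|\cJ(\pi')-\cJ(\pi)-L^{\cJ}|\le16\,\Gamma\sigma\bd^{\,2}$.
\end{prop}
\begin{proof}
Let $\Delta$ be the value function of $\pi'$ minus $V$. The Bellman equation for $\pi'$ gives $\Delta=\bar A+\gamma K'\Delta$, so $\Delta=G'\bar A$. By Lemma~\ref{lem:adv}, $\nm{\bar A}\le4\sigma d$ and $[\bar A]\le8\sigma\bd$.

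Apply Lemma~\ref{lem:pert} with $\beta=\gamma$, $f=\bar A$ and $m=4\lambda\sigma$. With $g=\bar A+\rho$, we obtain $\Delta=Gg$ and
\begin{equation}\label{eq:first}
\begin{gathered}
|\Delta|\le4\lambda\sigma,\qquad \nm e^{1/2}\le20\lambda\sigma,\qquad [\rho]\le96\lambda\sigma\bd,\\
\av e^{1/2}\le[g]\le(8+96\lambda)\sigma\bd\le8\Gamma\sigma\bd,\qquad
\av{\hat\rho}\le(16+200\lambda)\sigma\bd^{\,2}\le16\Gamma\sigma\bd^{\,2}.
\end{gathered}
\end{equation}
The claim follows because $\cJ(\pi')-\cJ(\pi)-L^{\cJ}=\mu G\rho$.
\end{proof}

\subsection{Variance Bound}

\begin{prop}[Bound of Variance]\label{prop:var}
If $d<1$, then $|\cV(\pi')-\cV(\pi)-L^{\cV}|\le\sigma^2\big(384\,\Gamma^2\bd^{\,2}+192\,\Gamma d\bd\big)$.
\end{prop}
\begin{proof}
We keep $\Delta,m,\rho,\hat\rho,e,g$ from the previous proof.

\emph{Step 1: an exact formula for the remainder.}
Let $W(s)=\E_{\pi'}[(R-V(s))^2\mid s_0=s]$. Conditioning on the first transition gives
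$W=\E'_s[\delta^2+2\gamma\delta\Delta(s')]+\gamma^2K'W$. Define
\[
c_1(s)=\gamma\E_s[\delta\Delta(s')],\qquad c_2(s)=\gamma(\E'_s-\E_s)[\delta\Delta(s')],\qquad f_2=\bar Y+2c_1+2c_2.
\]
By \eqref{eq:sobel}, $(I-\gamma^2K')(W-X)=f_2$. With $\rho_2=\gamma^2(K'-K)(W-X)$, this gives
\[
W-X=G'_{\gamma^2}f_2=G_{\gamma^2}(f_2+\rho_2).
\]
Regard $M_0=V(s_0)-\cJ(\pi)$ as a function of the initial state. We have $\cV(\pi)=\mu(M_0^2+X)$ and
\[
\cV(\pi')=\E_{\pi'}(R-\cJ(\pi))^2-(\mu\Delta)^2=\mu(M_0^2+2M_0\Delta+W)-(\mu\Delta)^2.
\]
Next, $M_t=M_0+\sum_{i<t}\gamma^i\delta_i$ and $\Delta=Gg$, so the Markov property gives
\[
\E_\pi\sum_t\gamma^tM_tg(s_t)=\mu(M_0\Delta)+\sum_i\gamma^{2i+1}\E_\pi[\delta_i\Delta(s_{i+1})]=\mu(M_0\Delta)+\mu G_{\gamma^2}c_1.
\]
Combining these identities with $g=\bar A+\rho$ and \eqref{eq:L},
\begin{equation}\label{eq:rem}
\cV(\pi')-\cV(\pi)-L^{\cV}=2\,\E_\pi\sum_t\gamma^tM_t\rho(s_t)+\mu G_{\gamma^2}(2c_2+\rho_2)-(\mu\Delta)^2.
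\end{equation}

\emph{Step 2: the functions $c_1$ and $c_2$.}
Since $\E_s\delta=0$, $c_1$ is a covariance, and $|c_1|\le\sqrt e\sqrt\omega$. Lemmas~\ref{lem:prod} and~\ref{lem:adv} with \eqref{eq:first} give
\[
\nm{c_1}\le29\lambda\sigma^2,\qquad [c_1]\le23\Gamma\sigma^2\bd.
\]
The function $a\mapsto\gamma\E[\delta\Delta(s')\mid s,a]$ is at most $m\sqrt{q(s,a)}$ in absolute value. Lemma~\ref{lem:step} gives $|c_2|\le m\hat A$, so Lemma~\ref{lem:adv} yields
\[
\nm{c_2}\le16\lambda\sigma^2,\qquad [c_2]\le32\lambda\sigma^2\bd.
\]
To bound $\av{c_2}$, write
\[
c_2=\bar A\cdot\gamma K\Delta+\E_{a\sim\pi'}\varphi-\E_{a\sim\pi}\varphi,\qquad
\varphi(a)=\gamma\E\big[\delta\,(\Delta(s')-K\Delta(s))\mid s,a\big].
\]
By Cauchy--Schwarz and $q\le\sigma^2$, we have $\E_{a\sim\pi}\varphi^2\le\sigma^2e$ and $|\varphi|\le2m\sigma$. Lemma~\ref{lem:step} gives $|c_2|\le|\bar A|\cdot\gamma KG|g|+\sigma\hat\rho$. By \eqref{eq:cross} and \eqref{eq:first},
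\[
\av{c_2}\le[\bar A][g]+\sigma\av{\hat\rho}\le80\Gamma\sigma^2\bd^{\,2}.
\]

\emph{Step 3: the function $\rho_2$.}
Lemma~\ref{lem:adv}, Step 2 and $d\le\lambda$ give
\[
\nm{f_2}\le(5d+58\lambda+32\lambda)\sigma^2\le95\lambda\sigma^2,\qquad
[f_2]\le(10+46\Gamma+64\lambda)\sigma^2\bd\le56\Gamma\sigma^2\bd.
\]
Apply Lemma~\ref{lem:pert} to $f_2$, with $\beta=\gamma^2$ and with $95\Lambda\lambda\sigma^2$ in the role of $m$. It gives
\[
\av{\rho_2}\le(112\Gamma+4750\Lambda\lambda)\sigma^2\bd^{\,2}.
\]

\emph{Step 4: conclusion.}
By \eqref{eq:cov}, the first term of \eqref{eq:rem} has absolute value at most $2\sigma[\rho]\le192\Gamma\sigma^2d\bd$. By \eqref{eq:consts}, the second has absolute value at most
\[
2\av{c_2}+\av{\rho_2}\le(272+8286\lambda+9500\lambda^2)\sigma^2\bd^{\,2}\le320\Gamma^2\sigma^2\bd^{\,2}.
\]
The third satisfies $(\mu\Delta)^2\le[g]^2\le64\Gamma^2\sigma^2\bd^{\,2}$. Adding the three bounds proves the proposition.
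\end{proof}

\subsection{Proof of Theorem~\ref{theo:main}}

Propositions~\ref{prop:mean} and~\ref{prop:var} give \eqref{eq:main} for $d<1$. For $d\ge1$ the penalty is infinite.

(i) The objective in \eqref{eq:update} vanishes at $\pi'=\pi_j$. Hence $\cB_k(\pi_{j+1})-\cB_k(\pi_j)\ge L_k-\cP_k\ge0$.

(ii) Concavity of the square root gives
\[
\sqrt{\cV(\pi_{j+1})}-\sqrt{\cV(\pi_j)}\le\frac{\cV(\pi_{j+1})-\cV(\pi_j)}{2\sqrt{\cV(\pi_j)}}.
\]
Multiply by $\sqrt{p/(1-p)}$ and use (i).

(iii) Let $\pi=\pi_j=\pi_\theta$, $\pi'=\pi_{\theta+v}$ and $\Sigma=\sigma+k\sigma^2$. The model $L_k$ is linear in the signed kernel $\pi'-\pi$. Since $|A|\le\sigma$, $0\le Y\le\sigma^2$ and $\E_\pi|M_t|\le\sigma$, this linear functional is bounded by $3H\Sigma$ times the largest $L^1$ norm of the kernel at a state. Smoothness therefore gives a vector $\xi$ with
\[
|L_k-\xi^\top v|\le3H\Sigma\ell^2|v|^2\qquad\text{for all }v.
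\]
Also $d\le\sqrt H\ell|v|$. When $\sqrt H\ell|v|\le1/16$, we have $\Gamma\le2$ and so $\cP_k\le1920H\Sigma\ell^2|v|^2$. By \eqref{eq:main}, $\cB_k$ is differentiable at $\theta$ with gradient $\xi$. Letting $v\to0$ in \eqref{eq:Lsize} gives $|\xi|\le16\Sigma\sqrt H\ell$.

The step $v=\xi/(4000H\Sigma\ell^2)$ thus satisfies $\sqrt H\ell|v|\le1/16$. For this step,
\[
L_k-\cP_k\ge\xi^\top v-2000H\Sigma\ell^2|v|^2=\frac{|\xi|^2}{8000H\Sigma\ell^2}.
\]
The maximizer scores at least as well, and \eqref{eq:main} gives the first claim. Summing over $j<N$ gives the second.\qed

\section{Additional Results}\label{sec:additional}

\subsection{A Family of Hard Instances}\label{sec:hard}

Both lower bounds use three states $\mathsf u,\mathsf o,\mathsf z$ and parameters $\sigma,\tau>0$, $\tau'\ge0$ and $\nu\in(0,1)$.
\begin{itemize}
\item The initial state is $\mathsf u$ with probability $\nu$ and $\mathsf o$ otherwise.
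\item The state $\mathsf z$ is absorbing with reward $0$. From $\mathsf o$, every action pays a fixed reward and leads to $\mathsf z$.
\item At $\mathsf u$ the actions are to stay and to leave for $\mathsf z$. Both pay $-\sigma\tau(1-\gamma)$.
\end{itemize}
The policy $\pi$ leaves $\mathsf u$ with probability $\tau(1-\gamma)$, and $\pi'$ with probability $\tau'(1-\gamma)$. They agree elsewhere. We take $\gamma$ so close to $1$ that both probabilities are below $1$.

If $N$ is the number of steps spent at $\mathsf u$, the return from $\mathsf u$ is $-\sigma\tau(1-\gamma^N)$. Under $\pi'$,
\[
\E\gamma^N=\frac{\gamma\tau'}{1+\gamma\tau'},\qquad \E\gamma^{2N}=\frac{\gamma^2\tau'}{1+\gamma+\gamma^2\tau'}.
\]
As $\gamma\to1$, the first two moments of this return converge, together with their derivatives in $\tau'$, to
\begin{equation}\label{eq:moments}
-\frac{\sigma\tau}{1+\tau'}\qquad\text{and}\qquad\frac{2\sigma^2\tau^2}{(1+\tau')(2+\tau')}.
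\end{equation}
We have $D(\mathsf u)=h(\mathsf u)^2/((1-\gamma)(1+\gamma\tau))$. In the same limit,
\begin{equation}\label{eq:limits}
\begin{gathered}
D(\mathsf u)\to\frac{(\sqrt\tau-\sqrt{\tau'})^2}{1+\tau},\qquad H\kappa\to\tau'\log\frac{\tau'}\tau-\tau'+\tau,\\
Y(\mathsf u,\text{leave})\to\frac{\sigma^2\tau^2}{(1+\tau)^2}<\sigma^2,\qquad
Y(\mathsf u,\text{stay})\to\frac{\sigma^2\tau^3}{(1+\tau)^2(2+\tau)}<\sigma^2.
\end{gathered}
\end{equation}
Both $D$ and $Y$ vanish at $\mathsf o$ and $\mathsf z$.

For fixed $\gamma$ and $\tau$, $L_k$ is linear in $\tau'-\tau$, and its error is $O((\tau'-\tau)^2)$ by \eqref{eq:main}. The shortfall is therefore the height of $-\cB_k$, as a function of $\tau'$, above its tangent line at $\tau$. We compute it with the identities
\begin{equation}\label{eq:tangent}
\frac1{1-\eta}-1-\eta=\frac{\eta^2}{1-\eta},\qquad
\frac1{(1-\eta)^2}-1-2\eta=\frac{\eta^2(3-2\eta)}{(1-\eta)^2}\ge\frac{\eta^2}{(1-\eta)^2},
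\end{equation}
valid for $0\le\eta<1$.

\subsection{Proof of Theorem~\ref{theo:opt}}

The upper bounds follow from \eqref{eq:main}, the monotonicity of $\cP_k$ and \eqref{eq:consts}.

For the lower bound, let the reward at $\mathsf o$ be $b-\sigma$ with $b\ge0$, and let $\tau'=(1-\eta)\tau$. Send $\gamma\to1$ and then $\tau\to\infty$. By \eqref{eq:moments}, the following limits hold together with their derivatives in $\eta$:
\[
\cJ(\pi')\to-\frac{\nu\sigma}{1-\eta}+(1-\nu)(b-\sigma),\qquad
\cV(\pi')\to\frac{\nu\sigma^2}{(1-\eta)^2}+\nu(1-\nu)\Big(b+\frac{\sigma\eta}{1-\eta}\Big)^2.
\]
By \eqref{eq:tangent}, the limiting shortfall is at least
\begin{equation}\label{eq:short}
\frac{\nu\sigma\eta^2}{1-\eta}+k\left(\frac{\nu\sigma^2\eta^2}{(1-\eta)^2}+\frac{2\nu(1-\nu)b\sigma\eta^2}{1-\eta}\right).
\end{equation}
Given the target values $\sigma,d,\bd$, choose
\[
1-\eta=(1-d)^2,\qquad \nu=\frac{\bd^{\,2}}{2d^2}\le\frac12,\qquad b=\frac{\sigma}{\sqrt{2\nu(1-\nu)}}.
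\]
Then $\eta\ge d$ and $2\nu(1-\nu)b\ge\sigma\sqrt\nu$, so \eqref{eq:short} is at least $\Psi/2$.

By \eqref{eq:limits}, $\sup D\to d^2$, $\mu D\to\bd^{\,2}/2$ and $\sup Y\to\sigma^2$. Also $\cV(\pi)\to(\nu+\frac12)\sigma^2\le\sigma^2$. To meet the three constraints before passing to the limit, run the construction with targets $(c\sigma,cd,c\bd)$ for $c<1$, and then let $c\uparrow1$. Since $\Psi$ is continuous, $\cP_k^*\ge\Psi/2$.

Finally, $\cP_k^*$ is nondecreasing in each parameter, and $\Psi\to\infty$ as $d\uparrow1$ with $\bd$ fixed. Hence $\cP_k^*(\sigma,1,\bd)=\infty$.\qed

\subsection{Proof of Theorem~\ref{theo:kl}}

\paragraph{Upper Bound}
Here $C$ denotes absolute constants that may change from line to line. We have $\bd^{\,2}\le d^2\le x$. If $x\le1/4$, then $\Gamma\le27$ and \eqref{eq:main} gives the claim.

Suppose $x>1/4$. Put $\beta=\max\{0,1-4x(1-\gamma)\}$, so that $\beta\le\gamma$, and let $Z_i=\sum_{t\ge i}\beta^{t-i}\delta_t$. We claim that
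\begin{equation}\label{eq:block}
\E_{\pi'}[Z_0^2\mid s_0=s]\le C\sigma^2\qquad\text{for all }s.
\end{equation}
For $\beta=0$ this follows from $q\le\sigma^2$. Otherwise, consider the MDP with the same transitions, reward $\delta$, discount factor $\beta$ and initial state $s$. Its return is $Z_0$. In this MDP, $\pi$ has value function zero because $\E_s\delta=0$. Its scale is at most $\sigma$ by \eqref{eq:sobel} and $\beta\le\gamma$. The step from $\pi$ to $\pi'$ has $d^2\le\kappa/(1-\beta)\le1/4$ there. Propositions~\ref{prop:mean} and~\ref{prop:var} and \eqref{eq:Lsize} show that, under $\pi'$, $Z_0$ has mean $O(\sigma)$ and variance $O(\sigma^2)$. This proves \eqref{eq:block}.

Now return to the original MDP. Since $\delta_t=Z_t-\beta Z_{t+1}$,
\[
R-V(s_0)=\sum_{t\ge0}\gamma^t\delta_t=Z_0+(\gamma-\beta)\sum_{i\ge1}\gamma^{i-1}Z_i.
\]
The coefficients are nonnegative and sum to $(1-\beta)H\le4x$. By \eqref{eq:block}, the Markov property and Minkowski's inequality, $R-V(s_0)$ has $L^2$ norm at most $C\sigma x$ under $\pi'$. Since $V(s_0)$ has variance at most $\sigma^2$,
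\[
|\cJ(\pi')-\cJ(\pi)|\le C\sigma x,\qquad \cV(\pi')\le(\sigma+C\sigma x)^2\le C\sigma^2x^2.
\]
Also $\cV(\pi)\le\sigma^2\le4\sigma^2x$, and $|L_k|\le C(\sigma+k\sigma^2)x$ by \eqref{eq:Lsize}. The triangle inequality completes the upper bound.

\paragraph{Lower Bound}
Use the family of Appendix~\ref{sec:hard} with $\nu=1/2$ and reward $0$ at $\mathsf o$. Write $y=1+\tau'\ge1$. As $\gamma\to1$,
\[
\cJ(\pi')\to-\frac{\sigma\tau}{2y},\qquad \cV(\pi')\to\sigma^2\tau^2\psi(y),\qquad \psi(y)=\frac1{y(y+1)}-\frac1{4y^2}.
\]
Since $\tau^2\psi(1+\tau)<1$, the limiting scale is below $\sigma$ by \eqref{eq:limits}. With $v=y/(y+1)\ge1/2$,
\[
y^4\psi''(y)=2v(1+v+v^2)-\tfrac32\ge\tfrac14 .
\]
Thus $\psi(y)-1/(24y^2)$ is convex on $[1,\infty)$. Write $y=(1+\tau)(1-\eta)$. By \eqref{eq:tangent}, the limiting shortfall is at least
\[
\frac{\sigma\tau}{2(1+\tau)}\cdot\frac{\eta^2}{1-\eta}+\frac{k\sigma^2\tau^2}{24(1+\tau)^2}\cdot\frac{\eta^2}{(1-\eta)^2}.
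\]
If $x\ge1$, take $\tau=x$ and $\tau'=0$. Then $H\kappa\to x$ and $\eta=x/(1+x)$, and the display is at least $\sigma x/8+k\sigma^2x^2/96$.

If $x<1$, take $\tau=1$ and $\tau'=1-\sqrt x$. Then $\lim H\kappa\le(1-\tau')^2=x$ and $\eta=\sqrt x/2$, and the display is at least $\sigma x/16+k\sigma^2x/384$.

In both cases it is at least $[\sigma x+k\sigma^2(x+x^2)]/768$. Apply this with $0.9x$ in place of $x$. Since $0.81/768>10^{-3}$, all required inequalities are strict in the limit. They therefore hold for every $\gamma$ close enough to $1$.\qed

\subsection{Proof of Proposition~\ref{prop:apo}}\label{sec:apo}

We first write the surrogate of \citet{apo} in our notation, for a deterministic initial state $s_0$. Their factor $\|\mu^\top\|_\infty$ is then $1$. Let $T=G\bar A$ and
\begin{align*}
\chi_1(s,s')&=|\gamma T(s')-T(s)|+2\gamma(1+\gamma)\epsilon H^2\kappa,\qquad
\chi_2(s)=|T(s)|+2\gamma\epsilon H^2\kappa,\\
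\cJ^{\pm}&=\cJ(\pi)+L^{\cJ}\pm2\gamma H\|\bar A\|_\infty\,\E_\pi\sum_t\gamma^t\sqrt{\KL(\pi'\|\pi)[s_t]/2}.
\end{align*}
The APO update maximizes $\mathcal M(\pi')=\cJ^--k(MV+VM)$, where
\begin{align*}
MV&=X(s_0)+\frac{\max_{s,s'}\big|(\E'_s-\E_s)\delta^2+\chi_1^2+2\bar A\chi_1\big|}{1-\gamma^2}+\frac{2\gamma^2\|\omega\|_\infty}{(1-\gamma^2)^2}\sqrt{\kappa/2},\\
VM&=\max_s\big(\chi_2^2+2|V|\chi_2\big)+V(s_0)^2-\min_{y\in[\cJ^-,\cJ^+]}y^2.
\end{align*}
Their formula leaves $s'$ free in $\chi_1$. We maximize over it, and the argument below is the same for any other choice.

We have $\mathcal M(\pi)=\cB_k(\pi)$. The interval $[\cJ^-,\cJ^+]$ contains $V(s_0)+T(s_0)$, so
\[
VM\ge\big(|V(s_0)|+\chi_2(s_0)\big)^2-\big(V(s_0)+T(s_0)\big)^2\ge0.
\]
It follows that
\begin{equation}\label{eq:apo}
\mathcal M(\pi')-\mathcal M(\pi)\le L^{\cJ}-\frac{2k\gamma^2\|\omega\|_\infty}{(1-\gamma^2)^2}\sqrt{\kappa/2}.
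\end{equation}

\paragraph{Part (a)}
Take states $s_0,\mathsf u,\mathsf z$ and actions $\pm1$. From $s_0$, either action leads with equal probabilities to $\mathsf u$ with reward $1$ or to $\mathsf z$ with reward $-1$. At $\mathsf u$, action $a$ pays $a$ and leads to $\mathsf z$. The state $\mathsf z$ is absorbing with reward $0$.

For the uniform policy $\pi$ we have $V\equiv0$ and $\|\omega\|_\infty=1$, and $\delta^2$ depends only on $s$. Write $\pi'(+1\mid\mathsf u)=\frac12+\alpha$. Then
\[
\cJ(\pi')=L^{\cJ}=\gamma\alpha,\qquad \cV(\pi')=1+\tfrac12\gamma^2+2\gamma\alpha-\gamma^2\alpha^2.
\]
For $k=1$ this gives $\cB_1(\pi')-\cB_1(\pi)=-\gamma\alpha+\gamma^2\alpha^2$, which is negative for all $\alpha\in(0,\frac12]$.

The function $\mathcal M$ is continuous on the compact set of stationary policies, so it has maximizers. It remains to show that each has $\alpha>0$. If $\alpha\le0$, then $\mathcal M(\pi')\le\mathcal M(\pi)$ by \eqref{eq:apo}.

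Now let $\pi'$ differ from $\pi$ only at $\mathsf u$, and let $\alpha\downarrow0$. Then $\sqrt{\kappa/2}=\alpha+O(\alpha^3)$, and $\bar A$, $\chi_1$, $\chi_2$ and $\cJ^\pm$ are all $O(\alpha)$. So $VM$ and the middle term of $MV$ are $O(\alpha^2)$, and $\cJ^-=\gamma\alpha+O(\alpha^2)$. With $\gamma=1/4$,
\[
\mathcal M(\pi')-\mathcal M(\pi)=\Big(\gamma-\frac{2\gamma^2}{(1-\gamma^2)^2}\Big)\alpha+O(\alpha^2)=\frac{97}{900}\,\alpha+O(\alpha^2).
\]
This is positive for small $\alpha>0$. Every maximizer therefore has $\alpha>0$ and strictly decreases $\cB_1$.

\paragraph{Part (b)}
Pinsker's inequality gives $L^{\cJ}\le2H\epsilon\sqrt{\kappa/2}$. Under the stated condition, the right side of \eqref{eq:apo} is negative whenever $\kappa>0$.\qed

\begin{rmk}
The step that fails in \citet{apo} is in the proof of their MeanVariance bound. There, the expectation of $\delta$ times the change in $\delta$ is bounded by the expectation of $\delta$ times the largest absolute change. This is invalid because $\delta$ takes both signs. It discards the covariance $c_1$ of Proposition~\ref{prop:var}, which is of first order in the step.
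\end{rmk}

\end{document}
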